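\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\fin}{\,\rule{1ex}{1.6ex}\medskip}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The radius of convergence of the stabilized Anderson acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stabilized Anderson Acceleration of Brezinski, Cipolla, Redivo-Zaglia and Saad scans the last $m$ residual differences, from the oldest to the newest. It discards a difference when the sine of its angle with the span of those already retained is below $1/\tau$. We determine the worst-case radius of convergence of this method on contractions of $\R^p$ with a $1$-Lipschitz derivative. Fix $\tau>1$ and a contraction factor, however small. For $p\ge m$ and $m$ large, the radius is $\tau^{-m+\Theta(\sqrt m)}$, and a corresponding formula holds for large $p<m$. The upper bound comes from smooth global contractions on which the iterates start exponentially close to the fixed point and tend to infinity. In contrast, if a failed test triggers a restart, the radius is at least an inverse power of $\min(m,p)$.
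\end{abstract}

\section{Introduction}

Anderson Acceleration (AA) \cite{ander} solves a fixed point problem $s=G(s)$ in $\R^p$ by combining the last $m+1$ values of $G$. The coefficients come from a least-squares problem whose columns are differences of residuals. Toth and Kelley \cite{tk} proved local convergence for smooth contractions, provided that these coefficients remain bounded. Without a safeguard, the method can fail. Mai and Johansson \cite{mai} found a contraction on which AA with $m=1$ approaches a cycle. For $m\ge2$, Lerman and Zhang \cite{lz} gave a scalar map for which some choices of the minimizing coefficients lead to divergence from points arbitrarily close to the fixed point. Quartz, Liu and De Sterck \cite{qld} showed that, for every $m\ge2$, AA can escape to infinity on smooth contractions with an arbitrarily small Lipschitz constant.

A classical safeguard is to require that each column make an angle of sine at least $1/\tau$ with the span of the preceding ones. This test goes back to Gay and Schnabel \cite{gs}, and Rohwedder and Schneider \cite{rs} used it in their analysis of DIIS. Versions of it trigger restarts in \cite{chupin,zob}, and Pollock and Rebholz \cite{pr1,pr2} use it to filter the columns, beginning with the newest. The {\it stabilized AA} of Brezinski, Cipolla, Redivo-Zaglia and Saad \cite[Sect.~5.1]{bcrs} begins with the oldest column and discards those that fail the test. It converges locally with no hypothesis on the coefficients \cite[Th.~1]{bcrs}.

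The ball of starting points obtained in that proof has a radius of order $1/(Lm(2\tau)^m)$, where $L$ is the Lipschitz constant of $G'$. The coefficient bounds of \cite{pr1,pr2} are also exponential in $m$, with base $1+\sqrt{\tau^2-1}$. It has been known since Kahan \cite{kahan} that a matrix can pass such a test and be exponentially ill-conditioned, and the relation with rank-revealing factorizations is proposed as a topic for study in \cite[Sect.~5.2]{bcrs}. However, ill-conditioning does not by itself imply a small radius of convergence. The matrix must be generated by the iteration. This takes about $m$ steps, during which the error decreases exponentially, and the offending columns then leave the memory. One bad step does not prevent convergence either.

In this paper, we determine the radius. Set
\begin{equation}\label{omega}
n=\min(m,p),\qquad \omega=\frac{n}{\sqrt n+m-n}.
\end{equation}
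Fix $\tau>1$ and a contraction factor $\rho\in(0,1)$. We prove that, for $n$ large, the worst-case radius of convergence lies between two quantities of the form $C\tau^{-n+c\,\omega}/L$, with positive constants $C$ and $c$ depending only on $\tau$ and $\rho$. In the usual situation $p\ge m$, we have $\omega=\sqrt m$. Thus the base $2\tau$ can be lowered to $\tau$ and no further, and the order of the next term in the exponent is also found.

In our examples, $G$ is a $C^\infty$ contraction of the whole space, and the iterates tend to infinity. The examples of \cite{mai,lz,qld} concern AA without a test. We know of no earlier example of divergence for the stabilized method.

The paper is organized in the following way.
\begin{itemize}
\item[--] In Section \ref{sec:alg}, we describe the method, define its radius of convergence, and give two elementary lemmas.
\item[--] In Section \ref{sec:conv}, we prove the lower bound for the radius. It only needs local assumptions.
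\item[--] In Section \ref{sec:div}, we construct the divergent sequences and obtain the main result, Theorem \ref{th:main}.
\item[--] In Section \ref{sec:restart}, we keep the same test but restart when it fails. The radius is then at least an inverse power of $n$.
\end{itemize}

Our notation is the following. Norms are Euclidean, $\Delta s_j=s_{j+1}-s_j$, and $t_+=\max(t,0)$. Given the iterates $s_j$, we write $g_j=G(s_j)$ and $f_j=g_j-s_j$. All computations are in exact arithmetic.

\section{Stabilized AA}\label{sec:alg}

Algorithm \ref{alg} is the method of \cite[Sect.~5.1]{bcrs} with the mixing parameter $\beta=1$. Any other $\beta\ne0$ is covered by replacing $G$ with $s\mapsto s+\beta(G(s)-s)$, which gives the same iterates. We add the convention that a zero difference is discarded. No such difference occurs in our examples.

\medskip
\begin{algorithm}[H]
\caption{Stabilized AA.}\label{alg}
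\DontPrintSemicolon
\KwIn{$m\ge1$, $\tau>1$, $s_0\in\R^p$.}
\For{$j=0,1,\ldots$}{
Compute $g_j$ and $f_j$, and set $\mathcal I_j=\emptyset$\;
\For{$i=(j-m)_+,\ldots,j-1$}{
Add $i$ to $\mathcal I_j$ if $\ \tau\dist(\Delta f_i,\spn\{\Delta f_l:l\in\mathcal I_j\})\ge\|\Delta f_i\|>0$\;}
Find the $\theta_i$ minimizing the norm of $\bar f_j=f_j-\sum_{i\in\mathcal I_j}\theta_i\Delta f_i$\;
Set $s_{j+1}=g_j-\sum_{i\in\mathcal I_j}\theta_i\Delta g_i$\;}
\end{algorithm}
\medskip

The differences examined at step $j$ form the {\it window}. Those with an index in $\mathcal I_j$ are {\it retained}, and the others are {\it discarded}.

Fix $\tau>1$, $\rho\in(0,1)$ and $L>0$. Let $\mathcal G_p$ be the set of maps $G:\R^p\to\R^p$ such that $\|G'(s)\|\le\rho$ for all $s$ and $G'$ is $L$-Lipschitz. Each of them has a unique fixed point $s^*$. The {\it radius of convergence} $R(m,p)$ is the supremum of the numbers $r$ such that Algorithm \ref{alg} converges to $s^*$ for every $G\in\mathcal G_p$ and every $s_0$ with $\|s_0-s^*\|\le r$.

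\begin{lemma}\label{lem:id}
Let $M$ be a matrix such that $J=M-I$ is invertible, and set $z_i=g_i-Ms_i$, so that $f_i=Js_i+z_i$. The update of Algorithm \ref{alg} is equivalent to
\begin{equation}\label{id}
Js_{j+1}=M\bar f_j-z_j+\sum_{i\in\mathcal I_j}\theta_i\Delta z_i .
\end{equation}
\end{lemma}
\pf Multiply the update by $J$, and use $Jg_i=M(f_i-z_i)+Jz_i=Mf_i-z_i$. \fin

The next lemma uses a standard volume argument; see \cite{hp} for related bounds.

\begin{lemma}\label{lem:coef}
If $\mathcal I_j$ has $\nu$ elements, then $\nu\le\min(j,n)$, and $|\theta_i|\,\|\Delta f_i\|\le\tau^{\nu-1}\|f_j\|$ for all $i\in\mathcal I_j$.
\end{lemma}
\pf The retained differences are linearly independent, which gives the bound on $\nu$. Normalize them. By the test, the parallelepiped that they span has volume at least $\tau^{1-\nu}$. Each of its facets has volume at most $1$. Hence each normalized vector is at distance at least $\tau^{1-\nu}$ from the span of the others, and
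\[
\tau^{1-\nu}|\theta_i|\,\|\Delta f_i\|\le\Big\|\sum_{l\in\mathcal I_j}\theta_l\Delta f_l\Big\|\le\|f_j\|.
\]
\fin

\section{Local convergence}\label{sec:conv}

\begin{assumption}\label{ass}
$G$ has a fixed point $s^*$ and is differentiable in the ball $\|s-s^*\|<1/L$. The matrix $M=G'(s^*)$ satisfies $\|M\|\le\rho<1$, and $\|G'(s)-M\|\le L\|s-s^*\|$ in this ball.
\end{assumption}

Every $G\in\mathcal G_p$ satisfies this assumption. The condition $\|M\|<1$ is also implied, for the damped map, by the choice of $\delta$ in the proof of \cite[Th.~1]{bcrs}.

The algorithm commutes with translations and dilations of the variable, and these preserve $L\|s_0-s^*\|$. In the proofs of this section and of Section \ref{sec:restart}, we therefore take $s^*=0$ and $L=(1-\rho)^2$, and we set $x_j=\|Js_j\|$. Since $\|J^{-1}\|\le1/(1-\rho)$, the points with $x_j\le1/2$ lie in the ball. For such points, the mean value inequality gives $\|z_i\|\le x_i^2$, and
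\begin{equation}\label{mv}
\|f_i\|\le\tfrac32x_i,\qquad
\|\Delta z_i\|\le\max(x_i,x_{i+1})\|J\Delta s_i\|\le2\max(x_i,x_{i+1})\|\Delta f_i\|.
\end{equation}

\begin{lemma}\label{lem:step}
Let $0<q<1$. If $x_0\le1/2$ and $x_i\le q^ix_0$ for $i\le j$, then
\[
x_{j+1}\le\Big(\rho+\frac{3x_0}{1-q}\,\tau^{\min(j,n-1)}q^{(j-m)_+}\Big)x_j .
\]
\end{lemma}
\pf The first two terms of \eqref{id} contribute at most $\rho(x_j+x_j^2)+x_j^2\le(\rho+2q^jx_0)x_j$. By \eqref{mv} and Lemma \ref{lem:coef}, the term of index $i$ in the sum contributes at most $3q^ix_0\tau^{\min(j,n-1)}x_j$. It remains to sum a geometric series starting at $i=(j-m)_+$. \fin

Lemma \ref{lem:step} shows that every step reduces $x_j$ when $x_0$ is a small multiple of $\tau^{-n}$. We obtain a larger ball by allowing some steps to increase the error, and counting them.

\begin{theorem}\label{th:conv}
Let Assumption \ref{ass} hold, let $\sqrt\rho<q<1$, and set
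\[
\alpha=\frac{\log\tau}{\log(1/q)},\qquad c_0=\frac{(1-\rho)^2(1-q)(q^2-\rho)}6,\qquad c_1=\frac1{(\alpha+2)^2}.
\]
If $L\|s_0-s^*\|\le c_0\,\tau^{-n+c_1\omega}$, then the iterates of Algorithm \ref{alg} satisfy
\[
\|J(s_j-s^*)\|\le q^j\|J(s_0-s^*)\|\qquad\hbox{for all }j.
\]
\end{theorem}
\pf Let $k=\lfloor c_1\omega\rfloor\le n-1$. Since $\|J\|\le2$, the hypothesis gives
\[
x_0\le\tfrac13(1-q)(q^2-\rho)\tau^{k+1-n}\le\tfrac12 .
\]
Assume that $x_i\le q^ix_0$ for $i\le j$. By Lemma \ref{lem:step}, for every $i\le j$,
\[
x_{i+1}\le\big(\rho+(q^2-\rho)\,\tau^{k-(n-1-i)_+}\,q^{(i-m)_+}\big)x_i .
\]
The factor on the right is always at most $q^2\tau^k$. It is at most $q^2$ unless $n-k\le i<m+\alpha k$. The number of these exceptional indices is at most $D=m-n+(\alpha+2)k$.

By \eqref{omega}, each of $k$, $k^2$ and $k(m-n)$ is at most $c_1n$. Hence
\[
\alpha kD+k\le(\alpha^2+3\alpha+1)c_1n\le n,\qquad\hbox{and so}\qquad \tau^{kD}=q^{-\alpha kD}\le q^{k-n}.
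\]
If $j<n-k$, no exceptional index has occurred, and $x_{j+1}\le q^{2(j+1)}x_0$. Otherwise, $x_{j+1}\le q^{2(j+1)+k-n}x_0$. In both cases $x_{j+1}\le q^{j+1}x_0$. \fin

\section{Divergence for contractions}\label{sec:div}

We first prescribe the residuals and then define the matrix that produces them, as is done for GMRES in \cite{gps}. The nonlinear part of $G$ is obtained by smooth interpolation along the sequence, a device also used in \cite{qld}. The sequence is made of {\it runs} of $m-2$ steps, and each run has four stages.
\begin{enumerate}
\item The differences pass the test with the smallest admissible angle, in the spirit of \cite{kahan}. Each step multiplies by $\tau$ the relative influence of the nonlinear term $z_0$.
\item Once $z_0$ dominates the new differences, they can no longer all be retained. Discarded and retained differences alternate, and the influence of $z_0$ goes on growing.
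\item All new differences are discarded, so the least-squares matrix is frozen. Each step multiplies the error by a large factor.
\item The last two steps move the iterate to an orthogonal subspace, where the next run starts on a larger scale.
\end{enumerate}

Throughout this section,
\[
\sigma=1/\tau,\qquad c=\sqrt{1-\sigma^2},\qquad \kappa=c\sigma\rho/1000,\qquad \gamma=\kappa^3 .
\]
For integers $h\ge2$ and $k\ge0$, we set
\[
N=h+2k,\qquad \epsilon=\kappa\tau^{2-h},\qquad \lambda=c\kappa^2\tau^{k+1}\ge\gamma\tau^k .
\]
The pair $(h,k)$ is called {\it admissible} if
\begin{equation}\label{adm}
\lambda\ge10\qquad\hbox{and}\qquad\lambda^{m-N-5}\ge\gamma^{-2N-4}.
\end{equation}
In that case $m\ge N+6$, and the pair $(2,k)$ is also admissible.

\subsection{The linear part}\label{sec:lin}

Let $e_0,\ldots,e_N$ be an orthonormal basis of a space $X$, and set
\[
\mathcal D=\{h+1,h+3,\ldots,N-1\},\qquad \mathcal A=\{2,\ldots,N\}\setminus\mathcal D .
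\]
Starting from $u_0=v_0=e_0$, define
\[
\begin{array}{lll}
u_j=cv_{j-1}+\sigma e_j,\quad & v_j=\sigma v_{j-1}-ce_j,\quad & \hbox{if }j\in\mathcal A,\\
u_j=e_j, & v_j=v_{j-1}, & \hbox{if }j\in\{1\}\cup\mathcal D.
\end{array}
\]
Let $\nu_j$ be the number of elements of $\mathcal A$ smaller than $j$, and let $V_j=\spn\{e_i:i<j,\ i\notin\mathcal D\}$. The following properties hold by induction, for $1\le j\le N+1$.
\begin{itemize}
\item[(P1)] The vectors $u_1,\ldots,u_{j-1},v_{j-1}$ form an orthonormal basis of $\spn(e_0,\ldots,e_{j-1})$.
\item[(P2)] $V_j=\spn\{u_i:i<j,\ i\notin\mathcal D\}$, $\ v_{j-1}\in V_j$, and $v_{j-1}\perp e_1$.
\item[(P3)] $v_{j-1}^Tu_0=\sigma^{\nu_j}$. For $l\ge j$, the product $v_{j-1}^Tu_l$ equals $c\sigma^{\nu_l-\nu_j}$ if $l\in\mathcal A$, and $0$ otherwise.
\end{itemize}
We also define
\[
w=e_1+\kappa e_N,\qquad r_j=\sum_{l=j}^N\gamma^lu_l,\qquad Y_j=\epsilon\tau^{\nu_j},
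\]
\[
\chi_0=-\epsilon,\qquad \chi_j=Y_j\,v_{j-1}^Tr_j\quad(1\le j\le N).
\]
Thus $r_{N+1}=0$, $Y_h=\kappa$, $Y_{N+1}=\kappa\tau^{k+1}$, and $Y_j\gamma^j$ decreases with $j$. From (P3), for $1\le j\le N$,
\begin{equation}\label{chi}
0\le\chi_j\le2cY_j\gamma^j,\qquad
\chi_j\ge cY_j\gamma^j\ \hbox{ if }j\in\mathcal A,\qquad
\chi_{j+1}=\chi_j\ \hbox{ if }j\in\mathcal D.
\end{equation}
The first residuals of a run will be
\begin{equation}\label{fj}
f_j=r_j+\chi_{\max(h,j-1)}\,w,\qquad 0\le j\le N+1 .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $0\le j\le N$.
\begin{itemize}
\item[a)] If $j\notin\mathcal D$, then $\Delta f_j=-\gamma^ju_j$. If $j\in\mathcal D$, then $\Delta f_j=-\gamma^je_j-b_jw$ with $b_j\ge\gamma^j/\kappa$.
\item[b)] Let $\bar f_j$ be the component of $f_j$ orthogonal to $V_j$. There is a linear map $M$ on $X$, independent of $j$, such that $\|M\|\le\rho/100$ and
\[
f_{j+1}=M\bar f_j+\chi_jw .
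\]
\end{itemize}
\end{lemma}
\pf a) The coefficient of $w$ in \eqref{fj} is the same for $j$ and $j+1$ when $j\le h$. By \eqref{chi}, this is also true when $j-1\in\mathcal D$. These two cases cover all $j\notin\mathcal D$. If $j\in\mathcal D$, then $j-1\in\mathcal A$ and $Y_{j-1}\ge\kappa$, so
\[
b_j=\chi_{j-1}-\chi_j\ge cY_{j-1}\gamma^{j-1}(1-2\tau\gamma)\ge\tfrac12c\kappa\gamma^{j-1}\ge\gamma^j/\kappa .
\]

b) Set $\phi_j=e_j^Tf_j$. We have $e_j^Tu_j\ge\sigma$ and $\|r_{j+1}\|\le2\gamma^{j+1}$, and the contribution of $w$ to $\phi_j$ is nonnegative. Therefore
\begin{equation}\label{phi}
\phi_j\ge\sigma\gamma^j/2,\qquad 0\le j\le N.
\end{equation}
Let $\psi_j=\chi_{j+1}-\chi_j$ for $j<h$, and $\psi_j=0$ for $j\ge h$. Define
\[
Me_j=\frac{\gamma^{j+1}u_{j+1}+\psi_jw}{\phi_j}\quad(j<N),\qquad Me_N=0 .
\]
By \eqref{chi} and the value of $\chi_0$, we have $|\psi_j|\le2Y_j\gamma^j$. Since $Y_0=Y_1\le\kappa$ and $Y_j=\kappa\sigma^{h-j}$ for $2\le j\le h$, we also have $\sum_{j<h}Y_j^2\le2\kappa^2/c^2$. The vectors $u_1,\ldots,u_N$ are orthonormal, and thus
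\[
\|M\|\le2\tau\gamma+4\tau\|w\|\sqrt2\,\kappa/c\le8\tau\kappa/c\le\rho/100 .
\]

We now compute $\bar f_j$. If $l\in\mathcal D$ and $l<j$, then $e_l=u_l$ is orthogonal to $r_j$ and to $w$, so $e_l^Tf_j=0$. If $j\le l<N$, part a) shows that $e_l^T\Delta f_i=0$ for all $i<l$, so $e_l^Tf_j=\phi_l$. Hence $\bar f_j$ equals $\sum_{l=j}^{N-1}\phi_le_l$ up to a multiple of $e_N$, and
\[
M\bar f_j=r_{j+1}+(\chi_{\max(h,j)}-\chi_j)w=f_{j+1}-\chi_jw .
\]
\fin

\subsection{One run}\label{sec:run}

Let $(h,k)$ be admissible. We regard $X$ as a subspace of $\R^p$. We assume that $M$ has been extended to $\R^p$ so that $X^\perp$ is invariant and $\|M\|\le\rho/100$. With $J=M-I$, we then have
\begin{equation}\label{Jn}
0.99\|s\|\le\|Js\|\le1.01\|s\|\qquad\hbox{for all }s.
\end{equation}
Set
\[
T=m-4\ge N+2,\qquad \eta=\frac{\lambda}{\lambda+1},\qquad \zeta=(-\lambda)^{T-N-1}\chi_N .
\]
By \eqref{chi} and \eqref{adm},
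\begin{equation}\label{zeta}
\chi_N\ge\gamma^{N+1},\qquad |\zeta|\ge\gamma^{-N-3}.
\end{equation}
Let $s',f'\in X^\perp$ have norms at most $\kappa|\zeta|/2$. They will be the first point and the first residual of the next run. We define
\[
\begin{array}{lll}
y_0=f_0-\epsilon w, & z_0=\epsilon w, & \\
y_j=f_j, & z_j=0, & 1\le j\le N,\\
y_j=(-\lambda)^{j-N-1}\chi_Nw,\quad & z_j=0, & N<j<T,\\
y_T=\zeta w, & z_T=-\kappa\eta\zeta e_N,\quad & \\
y_{T+1}=-\eta\zeta e_1, & z_{T+1}=s'. &
\end{array}
\]
The {\it run} consists of the points $s_j=J^{-1}y_j\in X$, with the residuals $f_j=y_j+z_j$, for $0\le j\le T+1$. This agrees with \eqref{fj}. We also set $s_{T+2}=s'$ and $f_{T+2}=f'$, so that the run has the $m-2$ differences $\Delta f_0,\ldots,\Delta f_{T+1}$. All of them but the last two lie in $X$.

A nonzero vector is called {\it axial} if its angle with the line $\R e_1$ is at most $2\kappa$. Since $4\kappa<\sigma$, once an axial difference has been retained, every later axial difference of the window is discarded.

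\begin{lemma}\label{lem:run}
\begin{itemize}
\item[a)] The differences $\Delta f_j$ with $j\in\{0\}\cup\mathcal A$ are orthogonal to $e_1$. All the other differences of the run are axial.
\item[b)] Let $0\le j\le T+1$. The test, applied to $\Delta f_0,\ldots,\Delta f_{j-1}$, retains exactly those with an index in $\{0,1\}\cup\mathcal A$, and the relation \eqref{id} holds.
\end{itemize}
\end{lemma}
\pf a) For $j\le N$, this follows from Lemma \ref{lem:lin} a). For $N<j<T-1$, the difference is a nonzero multiple of $w$. The last three are
\begin{align*}
\Delta f_{T-1}&=\zeta\big((1+1/\lambda)e_1+\kappa(1-\eta+1/\lambda)e_N\big),\\
\Delta f_T&=-\zeta\big((1+\eta)e_1+\kappa(1-\eta)e_N\big)+s',\\
\Delta f_{T+1}&=\eta\zeta e_1+f'-s'.
\end{align*}
In each case, the tangent of the angle with $\R e_1$ is at most $2\kappa$.

b) The differences $\Delta f_0=-e_0$ and $\Delta f_1=-\gamma e_1$ are retained, and so all later axial differences are discarded. For $i\in\mathcal A$, we have $\dist(u_i,V_i)=\sigma$. By (P2) and induction, $\Delta f_i$ is retained.

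It remains to show that the right-hand side of \eqref{id} equals $Js_{j+1}$. For $j=0$, it is $Mf_0+\chi_0w=y_1$, by Lemma \ref{lem:lin} b).

Let $j\ge1$ and $l=\min(j,N+1)$. The retained differences span $V_l$. The vector $v_{l-1}\in V_l$ is orthogonal to all of them except $\Delta f_0$. Hence $v_{l-1}^Tf_j=-\theta_0\sigma^{\nu_l}$. Moreover $\Delta z_0=-\epsilon w$, and $\Delta z_i=0$ for $1\le i\le N$. The right-hand side of \eqref{id} is therefore
\begin{equation}\label{rhs}
M\bar f_j-z_j+Y_l\,(v_{l-1}^Tf_j)\,w .
\end{equation}
If $j\le N$, then $v_{j-1}\perp w$, and \eqref{rhs} is $M\bar f_j+\chi_jw=y_{j+1}$. For $j>N$, we use
\[
e_1,e_N\in V_{N+1},\qquad v_N^Te_1=0,\qquad Y_{N+1}v_N^Te_N=-\lambda/\kappa .
\]
\begin{itemize}
\item[--] If $N<j<T$, then $f_j$ is a multiple of $w$ and $\bar f_j=0$. Thus \eqref{rhs} is $-\lambda f_j=y_{j+1}$.
\item[--] If $j=T$, then $f_T=\zeta(e_1+\kappa(1-\eta)e_N)$ and $\bar f_T=0$. Since $\lambda(1-\eta)=\eta$, \eqref{rhs} is $\kappa\eta\zeta e_N-\eta\zeta w=y_{T+1}$.
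\item[--] If $j=T+1$, then $\bar f_j=s'$ and $v_N^Tf_j=0$. Thus \eqref{rhs} is $Ms'-s'=Js'$. \fin
\end{itemize}

The points $s_0$, $s_T$ and $s_{T+1}$, which carry the nonlinear terms, are called {\it marked}.

\begin{lemma}\label{lem:sep}
We have $\|f_0\|\le1.02$, $\ 0.98\le\|s_0\|\le1.02$, and $\gamma^{N+1}\le\|y_j\|\le2|\zeta|$ for $0\le j\le T+1$. If $s_j$ is marked, then $\|z_j\|\le2\kappa\|s_j\|$ and
\begin{equation}\label{sep}
\|y_j-y_i\|\ge\tfrac34\|y_j\|\qquad\hbox{for all }i\ne j .
\end{equation}
\end{lemma}
\pf For $1\le j\le N+1$, \eqref{chi} and \eqref{fj} give $\|y_j\|\le3\gamma\le\kappa$. For the same indices, \eqref{phi} and \eqref{zeta} give $\|y_j\|\ge\gamma^{N+1}$. Since $f_0=e_0+f_1$, we have $\|f_0-e_0\|\le\kappa$ and $\|y_0-e_0\|\le3\kappa$. The other bounds on the norms follow from the definitions, \eqref{Jn} and \eqref{zeta}.

For $j=0$, \eqref{sep} holds because $|e_0^Ty_i|\le\kappa$ for all $i\ge1$. The vectors $y_T$ and $y_{T+1}$ have a negative inner product and norms at least $10|\zeta|/11$, while all the other $y_i$ have norms at most $|\zeta|/9$. This gives \eqref{sep} for $j=T$ and $j=T+1$. \fin

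\subsection{Concatenation of the runs}

Let $(h,k)$ be admissible, and let $p\ge h+8k+10$. Then $\R^p$ contains mutually orthogonal subspaces $X_0$, of dimension $h+2k+1$, and $X_1,X_2,X_3$, of dimension $2k+3$. We carry out the construction of Section \ref{sec:lin} in $X_0$ with the pair $(h,k)$, and in $X_1,X_2,X_3$ with the pair $(2,k)$. Let $M$ be the resulting block diagonal matrix, extended by zero. We set $X_{t+3}=X_t$ for $t\ge1$.

Let $\epsilon_t$ and $\zeta_t$ be the values of $\epsilon$ and $\zeta$ belonging to $X_t$, and define the scales
\[
\Theta_0=\epsilon_0,\qquad \Theta_{t+1}=\tfrac14\kappa|\zeta_t|\,\Theta_t .
\]
{\it Run $t$} is the run of Section \ref{sec:run} in $X_t$, with all its vectors multiplied by $\Theta_t$. For $s'$ and $f'$, we take $\kappa|\zeta_t|/4$ times the vectors $s_0$ and $f_0$ of $X_{t+1}$. By Lemma \ref{lem:sep}, they satisfy the required bound. After scaling, they are the first point and the first residual of run $t+1$. Placing the runs one after the other gives an infinite sequence of points and residuals.

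\begin{lemma}\label{lem:chain}
At every step of this sequence, the relation \eqref{id} holds with the set $\mathcal I_j$ and the coefficients $\theta_i$ given by Algorithm \ref{alg}.
\end{lemma}
\pf The test and \eqref{id} are invariant under scaling. During run $0$ the window contains all the previous differences, and Lemma \ref{lem:run} applies.

Consider step $j$ of run $t\ge1$, where $0\le j\le T+1=m-3$. The window contains the $j$ differences of run $t$ formed so far, and at least the last three differences of run $t-1$. It reaches further back than run $t-1$ only if $j\le1$, and then it contains at most the last two differences of run $t-2$.

We claim that the last two differences of run $t-1$ are discarded. Let $e$ and $e^-$ be the vectors $e_1$ of $X_{t-1}$ and $X_{t-2}$. The last two differences of run $t-2$ are axial with respect to $e^-$, so at most one of them is retained. If one is retained, it is a multiple of $e^-+d$, with $d\perp e^-$ and $\|d\|\le\tan2\kappa$, and we set $\tilde e=e-(e^Td)e^-$. Otherwise we set $\tilde e=e$. The angle between $\tilde e$ and $e$ is at most $2\kappa$.

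Let $a$ be the oldest difference of run $t-1$ in the window that is axial with respect to $e$. The last three differences of that run are axial, so $a$ is not one of the last two. By the choice of $\tilde e$ and Lemma \ref{lem:run} a), all the differences retained before $a$ are orthogonal to $\tilde e$. The distance from $a$ to their span is thus at least $\|a\|\cos4\kappa\ge\sigma\|a\|$, where we used $4\kappa\le c$. Hence $a$ is retained, and the claim follows.

Consequently, the retained differences of the earlier runs lie in $X_{t-2}\oplus X_{t-1}$, and they lie in $X_{t-1}$ if $j\ge2$ or $t=1$. The residuals of run $t$ up to step $j$ lie in $X_t$ if $j\le T$, and in $X_t\oplus X_{t+1}$ if $j=T+1$. The two families are therefore orthogonal. It follows that the old differences do not affect the test of the new ones, and that their least-squares coefficients vanish. Lemma \ref{lem:run} b) now gives \eqref{id}. \fin

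\begin{theorem}\label{th:div}
There is an absolute constant $K$ with the following property. If $(h,k)$ is admissible and $p\ge h+8k+10$, then there are a $C^\infty$ map $G\in\mathcal G_p$ and a point $s_0$ with
\[
L\|s_0-s^*\|\le K\tau^{2-h}
\]
for which the iterates of Algorithm \ref{alg} satisfy $\|s_j\|\to\infty$.
\end{theorem}
\pf We number the points of the concatenated sequence consecutively. By \eqref{zeta}, $\Theta_t$ increases geometrically. Lemma \ref{lem:sep} then shows that $\|s_j\|\to\infty$.

We first check \eqref{sep} when the two points belong to different runs. If these runs lie in different subspaces, then $y_i\perp y_j$, and \eqref{sep} is clear. Otherwise, their numbers satisfy $t\ge1$ and $t'\ge t+3$, so $\Theta_{t'}\ge\gamma|\zeta_1|^3\Theta_t/64$. By Lemma \ref{lem:sep} and \eqref{zeta}, with $N=2k+2$, the ratio of the larger norm to the smaller one is at least $\gamma^{N+2}|\zeta_1|^2/128\ge4$. Thus \eqref{sep} holds again.

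By \eqref{Jn}, we obtain $\|s_j-s_i\|>\|s_j\|/2$ whenever $s_j$ is marked and $i\ne j$. Hence the closed balls of radius $\|s_j\|/4$ around the marked points are disjoint. They contain neither the origin nor any other point of the sequence.

Fix a $C^\infty$ function $\varphi$ on $[0,\infty)$ which equals $1$ near $0$, vanishes on $[1/4,\infty)$, and satisfies $|\varphi'|\le10$. The Hessian of $s\mapsto\varphi(\|s\|)$ is bounded by a constant $K$ that does not depend on $p$. Define
\[
G(s)=Ms+\sum_{s_j\ \mathrm{marked}}\varphi\Big(\frac{\|s-s_j\|}{\|s_j\|}\Big)z_j .
\]
The sum is locally finite, so $G$ is $C^\infty$. We have $G(0)=0$ and $G(s_j)=Ms_j+z_j$ for all $j$. By Lemmas \ref{lem:id} and \ref{lem:chain} and induction, Algorithm \ref{alg} started at $s_0$ generates the sequence $(s_j)$.

Lemma \ref{lem:sep} gives $\|G'\|\le\rho/100+20\kappa\le\rho$. The second derivative of $G$ is bounded by $K\sup_j\|z_j\|/\|s_j\|^2$. At the first point, $\|z_0\|=\epsilon_0^2\|w\|$ and $\|s_0\|\ge0.98\epsilon_0$, so this quotient is at most $2$. Since $\epsilon_0\ge\gamma^{h-1}$, \eqref{zeta} gives $\epsilon_0|\zeta_0|\ge\gamma^{-4}$ and $\Theta_1\ge2$. All the other marked points therefore have norm at least $1$, and their quotients are at most $2\kappa$.

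Thus $G'$ is $2K$-Lipschitz, and $2K\|s_0\|\le3K\epsilon_0\le K\tau^{2-h}$. A dilation of the variable changes the constant $2K$ into $L$. \fin

\begin{rem}
The example does not rely on equality in the test. In the proof, a difference was shown to be retained only when its sine was at least $\sigma$, and to be discarded only when its sine was at most $4\kappa<\sigma/2$. The same iterates are therefore obtained with every threshold in $[\tau,2\tau]$.
\end{rem}

\subsection{The radius of convergence}

\begin{theorem}\label{th:main}
Let $\tau>1$ and $0<\rho<1$. There are positive constants $c_1$, $c_2$, $C$ and $n_0$, depending only on $\tau$ and $\rho$, such that, whenever $n=\min(m,p)\ge n_0$,
\[
C^{-1}\,\tau^{-n+c_1\omega}\le L\,R(m,p)\le C\,\tau^{-n+c_2\omega},\qquad \omega=\frac n{\sqrt n+m-n}.
\]
The upper bound is obtained with a $C^\infty$ map in $\mathcal G_p$ for which the iterates tend to infinity. In particular, as $n\to\infty$,
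\[
L\,R(m,p)=\tau^{-m+\Theta(\sqrt m)}\ \hbox{ if }p\ge m,\qquad
L\,R(m,p)=\Theta(\tau^{-p})\ \hbox{ if }m\ge2p .
\]
\end{theorem}
\pf The lower bound is Theorem \ref{th:conv} with $q=\rho^{1/4}$.

For the upper bound, let $\Gamma=8\log_\tau(1/\gamma)\ge1$, and let $k_0$ be the least integer with $\gamma\tau^{k_0}\ge10$. Set
\[
k=k_0+\lceil\Gamma\omega\rceil,\qquad h=n-8k-10 .
\]
Since $\omega\le\sqrt n$, we have $h\ge2$ for $n$ large. Moreover $\lambda\ge10\,\tau^{\Gamma\omega}$ and $m-N-5\ge m-n+k$.

If $m-n\ge\sqrt n$, then $\omega(m-n)\ge n/2$. Otherwise $k\ge\omega\ge\sqrt n/2$. In both cases $\omega(m-n+k)\ge n/4$, and
\[
\lambda^{m-N-5}\ge\tau^{\Gamma n/4}=\gamma^{-2n}\ge\gamma^{-2N-4}.
\]
Hence $(h,k)$ is admissible, and Theorem \ref{th:div} gives $L\,R(m,p)\le K\tau^{-n+8\Gamma\omega+8k_0+20}$.

Finally, $\omega=\sqrt m$ if $p\ge m$, and $\omega\le1$ if $m\ge2p$. \fin

\begin{rem}
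Some restriction $n\ge n_0$ is necessary. If $G$ is $\rho$-Lipschitz, then $\|\Delta g_i\|\le\rho\|\Delta f_i\|/(1-\rho)$, and Lemma \ref{lem:coef} gives
\[
\|s_{j+1}-s^*\|\le\rho\Big(1+\frac{1+\rho}{1-\rho}\,n\tau^{n-1}\Big)\|s_j-s^*\| .
\]
Thus Algorithm \ref{alg} converges from every starting point if $\rho\le1/(4n\tau^{n-1})$.

On the other hand, take $h=2$ and $k=\lceil6\log_\tau(1/\kappa)\rceil$. Then $\lambda\ge1/\gamma$, and Theorem \ref{th:div} applies as soon as $n\ge8k+15$. The supremum of the Lipschitz constants that guarantee global convergence therefore lies between $1/(4n\tau^{n-1})$ and $C(\tau)\,\tau^{-n/48}$. For the classical AA with $p=m\ge2$, it is zero \cite[Th.~2]{qld}.
\end{rem}

\section{Comparison with a restarted method}\label{sec:restart}

The construction of Section \ref{sec:div} uses the fact that the iteration goes on after a difference has been discarded. We now consider the alternative, in the spirit of \cite{gs}, of erasing the memory.

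A {\it cycle} follows Algorithm \ref{alg} from a point $s_0$ until the first index $\ell$ such that $\ell>m$ or $\Delta f_{\ell-1}$ fails the test. The point $s_\ell$ then becomes the point $s_0$ of the next cycle. A cycle has $\ell\le n+1$ steps. This method differs from the restarted method of \cite{chupin}, whose test involves differences with the first residual of the cycle. It allows the same exponentially ill-conditioned matrices as Algorithm \ref{alg}. Nevertheless, they cannot increase the error by much.

We use Assumption \ref{ass} and the normalization of Section \ref{sec:conv}, and we set $\mu=1/(6\tau^2\sqrt n)$.

\begin{lemma}\label{lem:cycle}
Let $0\le i\le j<\ell$. If $x_0,\ldots,x_j\le\mu$, then
\[
x_{j+1}\le x_{i+1}+15\,\tau^3\sqrt n\;x_i .
\]
\end{lemma}
\pf Let $\hat f_0,\ldots,\hat f_{j-1}$ be the orthonormal vectors obtained from $\Delta f_0,\ldots,\Delta f_{j-1}$ by the Gram--Schmidt process. Let $P_l$ be the orthogonal projector onto the span of the first $l$ of them. Define a linear map $B$ on the range of $P_j$ by $B\Delta f_l=\Delta z_l$, and set
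\[
a_l=(B-M)\hat f_l,\qquad \phi_l=\hat f_l^{\,T}f_0,\qquad l<j .
\]
For $l\le j$, the vector $f_l-f_0$ is in the range of $P_l$, and $B(f_l-f_0)=z_l-z_0$. Hence \eqref{id} becomes $Js_{l+1}=Mf_0-z_0+(B-M)P_lf_0$, and
\begin{equation}\label{inc}
J\Delta s_{l+1}=\phi_la_l,\qquad l<j .
\end{equation}

Let $l\le j-2$. Since $\Delta f_{l+1}$ passed the test, it is nonzero, and so $\phi_l\ne0$. The vector $d_l=\Delta f_{l+1}/\phi_l$ lies in the range of $P_{l+2}$. By \eqref{mv} and the test,
\begin{equation}\label{dl}
\|d_l-a_l\|\le\mu\|a_l\|,\qquad \|d_l\|\le\tau\|(I-P_{l+1})d_l\| .
\end{equation}

We prove by induction that $\|a_l\|\le6\tau^2$ for $l\le j-2$. Let $l\le j-1$, and assume this bound for all smaller indices. By the test,
\[
\hat f_l=\xi\,\frac{\Delta f_l}{\|\Delta f_l\|}-\sum_{t<l}\xi_t\hat f_t,\qquad |\xi|\le\tau,\qquad \sum_{t<l}\xi_t^2\le\tau^2 .
\]
We apply $B-M$ to this relation. By \eqref{mv}, $\|(B-M)\Delta f_l\|\le2\|\Delta f_l\|$. By \eqref{dl}, $\|(I-P_{l+1})a_t\|\le6\tau^2\mu=1/\sqrt n$ for $t<l$. Since $\sum_{t<l}|\xi_t|\le\tau\sqrt n$, we obtain
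\[
\|a_l\|\le2\tau+6\tau^3\sqrt n\le8\tau^3\sqrt n,\qquad \|(I-P_{l+1})a_l\|\le3\tau .
\]
If $l\le j-2$, the second bound and \eqref{dl} give $(1-\mu)\|a_l\|\le\tau(3\tau+\mu\|a_l\|)$. As $\mu(1+\tau)\le1/3$, it follows that $\|a_l\|\le6\tau^2$, which completes the induction.

Using the first bound for $l=j-1$, we get $\sum_{l<j}\|a_l\|^2\le100\,\tau^6n$. For $l\ge i$ we have $\phi_l=\hat f_l^{\,T}f_i$, so $\sum_{l\ge i}\phi_l^2\le\|f_i\|^2\le(3x_i/2)^2$. The result follows by summing \eqref{inc} over $i\le l<j$ and applying the Cauchy--Schwarz inequality. \fin

\begin{theorem}\label{th:restart}
Let Assumption \ref{ass} hold, let $\rho<q<1$, and set $\alpha=\log\tau/\log(1/q)$. There is $c_3>0$, depending only on $\tau$, $\rho$ and $q$, such that the restarted method converges to $s^*$ whenever
\[
L\|s_0-s^*\|\le c_3\,n^{-\max(1,\alpha)/2}.
\]
More precisely, in each cycle $\|J(s_j-s^*)\|\le q\|J(s_0-s^*)\|$ for $1\le j\le\ell$.
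\end{theorem}
\pf Let $i$ be the least integer such that $16\tau^3\sqrt n\,q^{i-1}\le1$. Then $\tau^{-i}\ge\tau^{-2}(16\tau^3\sqrt n)^{-\alpha}$. For a suitable $c_3$, the hypothesis therefore implies
\[
x_0\le\min\big(\mu,\ \tfrac13(1-q)(q-\rho)\tau^{-i}\big).
\]
By Lemma \ref{lem:step} and induction, $x_{j+1}\le qx_j$ for $j\le\min(i,\ell-1)$. For $i<j<\ell$, Lemma \ref{lem:cycle} and induction give
\[
x_{j+1}\le(1+15\tau^3\sqrt n)\,q^ix_0\le qx_0 .
\]
In particular $x_\ell\le qx_0$, and the argument applies to the next cycle. \fin

\section{Conclusions}

The exponential dependence on the memory in the local convergence theorem of \cite{bcrs} belongs to the method itself. For fixed $\tau$ and $\rho$, and for $p\ge m$ with $m$ large, the worst-case radius is $\tau^{-m+\Theta(\sqrt m)}/L$. This holds even if $G$ is a smooth contraction of the whole space and only convergence is required. Divergence arises because the test keeps an ill-conditioned set of old differences and rejects the new ones. With the same test and a restart, the radius is at least an inverse power of $m$.

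These are worst-case results, and the maps that we construct depend on $m$, $p$, $\tau$ and $\rho$. We have not determined the best constant in front of $\sqrt m$, and we do not claim that the exponent in Theorem \ref{th:restart} is optimal.

\end{document}
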